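# Relativistic gas, entropy and Sinai billiards with vibrating walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-interacting relativistic particles in a planar Sinai billiard with finite horizon, whose smooth scatterers vibrate periodically. The walls really move, the collisions are elastic, and the law of motion is deterministic. We prove that for every smooth non-stationary profile of the vibration and every sufficiently small nonzero amplitude, the energy grows exponentially, in both directions of time, for all initial states outside a set of finite phase volume. The coarse-grained Gibbs entropy grows at least linearly for every bounded, compactly supported initial density that is not concentrated on this set.

The proof rests on an alternative, valid for all smooth periodic vibrations that are small in $C^2$. Either light rays possess an invariant measure with a positive continuous density, and their energy stays bounded, or almost all of them are accelerated exponentially. For a fixed profile and small amplitude, the first case is excluded by a uniqueness theorem for a transport equation.

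**Key words:** Sinai billiard, relativistic gas, Fermi acceleration, Gibbs entropy

## 1. Introduction

Fermi [2] argued that a relativistic particle scattered by moving obstacles gains energy exponentially fast, although the obstacles recede as often as they approach. His argument treats the collisions as random. To derive it from the equations of motion is a form of the problem of irreversibility, since the same equations describe the reversed trajectories, along which energy is lost.

Pustyl'nikov and Deryabin studied this problem by means of generalized billiards [1, 3, 4]. There the wall stays in place, but changes the momentum of the particle as a moving wall would. For a periodic action of the wall they proved the growth of the energy and of the Gibbs entropy in two integrable containers, the parallelepiped and the ball. In the ball [1], the action must satisfy an integral inequality, which selects a direction of time. The diameter must also avoid certain rational values, and the gas must start near the centre with speeds close to that of light. The same paper relates invariant measures of Newtonian generalized billiards to first integrals, and deduces that a Sinai billiard has no smooth measure invariant under all actions of the wall. This suggests asking whether, in a chaotic container, the absence of an invariant measure is by itself enough to heat the gas.

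We show that it is, for a relativistic gas and walls that really move. The container is a two-dimensional torus with smooth scatterers of positive curvature and finite horizon. The walls are displaced along their normals by $\varepsilon F$, where $F$ is any smooth time-periodic function that does depend on time. For all sufficiently small $\varepsilon\ne0$, the energy grows exponentially as $t\to\pm\infty$ outside a set of finite phase volume (Theorem 6.1). Thus among the states with energy at most $R$, the exceptional fraction is $O(R^{-2})$. No sign, resonance or genericity condition is imposed on $F$.

Moving walls preserve the phase volume, so the fine-grained Gibbs entropy is constant. We prove that the coarse-grained entropy grows at least linearly, for bounded compactly supported initial densities not concentrated on the exceptional set (Theorem 6.2). For an arbitrary $C^2$-small smooth periodic vibration, the only obstruction to these conclusions is a first integral of the light rays comparable to their energy (Theorem 6.3). The amplitude threshold and the growth rate come from compactness arguments, and we do not estimate them.

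For Newtonian particles, acceleration in chaotic billiards was studied heuristically and numerically in [5], and individual accelerating trajectories were constructed in [6]. Exponential acceleration has been linked to non-ergodicity of the frozen billiard [7], and was proved on a set of infinite measure for a resonant switching billiard in [8]. For one-dimensional relativistic models see [3]. We know of no earlier proof of Fermi's exponential law for typical trajectories among periodically vibrating dispersing scatterers.

The idea of the proof is to read one trajectory in both directions of time. Apart from an exponentially small volume, a long piece of trajectory with moderate initial energy is distributed regularly along the unstable direction. If its final energy is also moderate, Liouville's theorem gives the same along the stable direction. Hence either such pieces are exponentially rare, or light rays have an invariant measure regular in both directions (Section 3). The two directions span a contact structure, which forces this measure to have a positive continuous density (Section 4). We exclude such a density in Section 5.

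The cones and the counting of singularities are adapted from the theory of dispersing billiards [9, 10], and the variation estimate follows Lasota and Yorke [11]. Our two-sided measures are a weak version of measures that are Gibbs states of Pesin and Sinai [12] in both directions of time. The alternative is in the spirit of Furstenberg's theorem [13], the invariance principle [14], Ruelle's positivity of entropy production [15], and Dolgopyat's study of perturbed time-one maps [16]. For invariant volumes of contact maps see [17]. Section 5 uses the method of Guillemin and Kazhdan [18], which was extended to reflecting obstacles in [19] and to zero-order terms in [20]. We prove the versions of these tools that we need.

## 2. Relativistic billiards with moving scatterers

A *Sinai table* $\Pi$ is the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with finitely many convex scatterers removed. The scatterers have disjoint closures and $C^\infty$ boundaries of curvature $\kappa>0$. We require a finite horizon: every sufficiently long segment meets the interior of a scatterer.

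Put $e(\theta)=(\cos\theta,\sin\theta)$, and let $\perp$ denote rotation by $\pi/2$. Parametrize $\Gamma=\partial\Pi$ by arclength, $\gamma=\gamma(r)$, counterclockwise around each scatterer. The normal pointing into $\Pi$ is $\nu=e(\alpha(r))$, where $\alpha'=\kappa$. At time $t$ the wall is the curve
$$q(r,t)=\gamma(r)+f(r,t)\,\nu(r),$$
where $f\in C^\infty$ has period $t_*$ in $t$. We write $\|f\|$ for the $C^2$ norm in $(r,t)$. We always assume that $\|f\|\le\varepsilon_*$, where $\varepsilon_*>0$ is small and depends only on $\Pi$. Other constants may depend on $f$, unless stated otherwise.

The speed of light is $1$. A particle has energy $E=\sqrt{1+|p|^2}$, a light ray has energy $E=|p|$, and both move with velocity $v=p/E$. At a point of the moving wall, let $n$ be the unit normal and $V=n\cdot\partial_tq$ the normal velocity. The reflection is specular in the Lorentz frame moving with velocity $Vn$. In that frame the velocities after and before the collision are
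$$w(\pm\cos\varphi\;n+\sin\varphi\;n^\perp),\qquad |\varphi|\le\pi/2,$$
and the energy $\mathcal E$ does not change. In the laboratory frame we denote these velocities by $v^\pm$. The corresponding energies are $D^\pm\mathcal E$, where
$$D^\pm=\frac{1\pm Vw\cos\varphi}{\sqrt{1-V^2}}.\tag{1}$$

Let $M$ be the space of collisions $x=(r,\varphi,t,w)$, with $t$ taken modulo $t_*$. For a particle, $w<1$ and $\mathcal E=(1-w^2)^{-1/2}$. Light rays form the boundary $M_1=\{w=1\}$; for them $\mathcal E>0$ is an additional variable that does not affect the motion. The mapping $T:x\mapsto x'$ sends a collision to the next one, tangential collisions included. It multiplies $\mathcal E$ by
$$D(x)=D^+(x)/D^-(Tx)\in[1/2,2].$$
Put $S_0=\{\cos\varphi=0\}$, $S_\pm=T^{\mp1}S_0$ and $S=S_0\cup S_+\cup S_-$.

Near $\Gamma$, let $\Phi(q,t)$ be the signed distance from $q$ to $\Gamma$ minus $f(r(q),t)$, where $\gamma(r(q))$ is the point of $\Gamma$ nearest to $q$. The moving wall is $\{\Phi=0\}$. Along a straight world line with speed at least $1/2$, every critical point of $\Phi$ near $\Gamma$ is a nondegenerate minimum, since $\kappa>0$ and $\|f\|$ is small. Such a line cannot return to the lifted scatterer that it has left. Therefore, for $w\ge3/4$, the flight time $\tau$ lies in an interval $[\tau_1,\tau_2]\subset(0,\infty)$ depending only on $\Pi$. In this region $S_+$ is closed, and $T$ is smooth off $S_+$, up to and including $w=1$.

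Let $j\,dr\,dt$, with $j=|\partial_rq|\sqrt{1-V^2}$, be the Lorentzian area element of the world sheet of the wall. Put
$$d\mathcal L=j\,w\mathcal E\cos\varphi\;dr\,d\varphi\,dt\,d\mathcal E,\qquad dm=j\cos\varphi\;dr\,d\varphi\,dt .$$

**Proposition 2.1.** *The mapping $T$ preserves $\mathcal L$, both for particles and for light rays. Almost every trajectory is defined for all times and has no tangential collisions, and the motion preserves $dq\,dp$. On $M_1$ we have $T^*m=D^{-2}m$, and $DT$ preserves the field of planes $\mathcal H$ spanned by*
$$Z_1=\partial_r+y\,\partial_t,\qquad Z_2=\partial_\varphi,\qquad\text{where}\quad y=\frac{|\partial_rq|\sin\varphi}{\sqrt{1-V^2}-(n^\perp\cdot\partial_tq)\sin\varphi}.$$

**Proof.** The flux of phase volume through the wall is Lorentz invariant. In the frame of the wall it equals $\mathcal L$, for incoming as well as outgoing states. Free motion preserves this flux, and world lines that are tangent to the wall or have zero velocity form a null set. This proves the invariance.

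Collision times can accumulate only if the orbit eventually stays in $\{w<3/4\}$. This set has finite measure. By Poincaré's recurrence theorem, the flight times of almost every such orbit do not tend to zero.

For light rays $d\mathcal L=\mathcal E\,d\mathcal E\,dm$, which gives $T^*m=D^{-2}m$. The form $p\cdot dq-E\,dt$, restricted to the world sheet of the wall, is unchanged by a reflection. It equals $E\,v\cdot(dq-v\,dt)$, so it is also unchanged by a flight, because $v\cdot dv=0$. Its kernel is $\{dt=y\,dr\}$. ∎

On the tangent spaces of $M$ put $\ell=\kappa\,dr+d\varphi$, and consider the cones
$$\mathcal C=\{dr\ge0,\ d\varphi\ge0,\ |dw|\le\ell,\ |dt|\le L\ell\},$$
$$\mathcal C^u=\{dr\ge c_0\ell,\ d\varphi\ge c_0\ell,\ |dw|\le(1-c_0)\ell,\ |dt|\le(1-c_0)L\ell\}.$$
On $\mathcal C$ the function $\ell$ is comparable to the norm. We take $L$ so large that $Z_1,Z_2\in\mathcal C$.

**Proposition 2.2.** *There are $L$, $c_0>0$ and $\Lambda>1$, depending only on $\Pi$, with the following property. For $w\ge3/4$ and $x\notin S_+$,*
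$$DT=-A(x,x',\tau)/\cos\varphi',$$
*where $A$ is smooth in all its arguments, also at $\cos\varphi'=0$. For $\xi\in\mathcal C$,*
$$A\xi\in\mathcal C^u,\qquad \max(c_0,\Lambda\cos\varphi')\,\ell(\xi)\le\ell(A\xi)\le\ell(\xi)/c_0.\tag{2}$$

**Proof.** Let $P^\pm(x)$ send a tangent vector to the four components of $(dq-v^\pm dt,\,dv^\pm)$, taken along $v^\pm$ and perpendicular to it. A flight acts on these components by the matrix $N(\tau):(\delta q,dv)\mapsto(\delta q+\tau\,dv,dv)$. Thus
$$A=-\cos\varphi'\;P^-(x')^{-1}N(\tau)P^+(x).$$
For $f=0$,
$$P^\pm=\big(\sin\varphi\,dr-w\,dt,\ \ \pm\cos\varphi\,dr,\ \ dw,\ \ w(\kappa\,dr\pm d\varphi)\big).\tag{3}$$
In general, (3) holds with an error $O(\|f\|)$, also after differentiation in $\varphi$. The determinant of $P^-$ vanishes on $S_0$, since there the world line is tangent to the wall. Hence $\det P^-/\cos\varphi$ is smooth, and its modulus is close to $w^2$. So $A$ is smooth, and differs by $O(\|f\|)$ from the matrix obtained by setting $f=0$ and $w'=w$.

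For the latter matrix, the vector $A\xi/\cos\varphi'$ has components
$$dr'=\frac{\cos\varphi\,dr+\tau w\ell}{\cos\varphi'},\qquad d\varphi'=\kappa'dr'+\ell,\qquad dw'=-dw,$$
$$dt'=-dt+(\sin\varphi'\,dr'+\sin\varphi\,dr+\tau\,dw)/w .$$
Therefore $\ell'=\ell+2\kappa'dr'$ lies between $(1+a/\cos\varphi')\ell$ and $C\ell/\cos\varphi'$, for some $a>0$. Moreover,
$$dr',\,d\varphi'\ge c\ell',\qquad |dw'|\le\frac{\ell'}{1+a},\qquad |dt'|\le\Big(\frac L{1+a}+C\Big)\ell',$$
with constants independent of $L$. For large $L$, the matrix thus maps $\mathcal C\cap\{\ell=1\}$ into a compact subset of the interior of $\mathcal C$, uniformly in $(x,x',\tau)$, and $\ell(A\xi)\ge\cos\varphi'+a$ on this set. These properties survive a small perturbation of the matrix, with $a/2$ in place of $a$. ∎

We record some consequences for orbits in $\{w\ge3/4\}$. If $\xi\in\mathcal C^u$ and $\ell(\xi)=1$, then
$$|DT^n\xi|\ge c\Lambda^n,\qquad \|DT^n\|\le C|DT^n\xi|.\tag{4}$$
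For the second bound, note that $\xi\pm c\,\xi_1\in\mathcal C$ for every unit vector $\xi_1$. The images of these two vectors under $(-1)^nDT^n$ lie in $\mathcal C$, and their values of $\ell$ add up to $2|\ell(DT^n\xi)|$.

The cone $\mathcal C^u$ has bounded diameter in the Hilbert metric of $\mathcal C$. By Birkhoff's theorem [21], $A$ contracts this metric uniformly. So at a point whose orbit avoids $S$, the images of $\mathcal C$ from the past shrink to one ray. Let $X^u$ be the vector on it with $\ell(X^u)=1$.

The involution $(r,\varphi,t,w)\mapsto(r,-\varphi,-t,w)$ conjugates $T^{-1}$ to the mapping defined by $f(r,-t)$. Every statement therefore has a time-reversed version. In particular, we get a stable cone $\mathcal C^s$ and a vector $X^s\in\mathcal C^s$, normalized by $\kappa\,dr-d\varphi=1$. Since $Z_1\in\mathcal C$ and $\mathcal H$ is invariant, on $M_1$ the vector $X^u$ lies in $\mathcal H$, and likewise $X^s$. The angle between them is bounded below.

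**Proposition 2.3.** *Near each of its points with $w\ge3/4$, the set $S_+$ is contained in finitely many hypersurfaces $\{d_i=0\}$, where the functions $d_i$ are smooth and $|\xi d_i|\ge c\,\ell(\xi)$ for $\xi\in\mathcal C$.*

**Proof.** Follow the world line of the given point up to its first transversal collision. For each tangency on the way, let $d_i(x)$ be the corresponding local minimum of $\Phi$ along the world line of a nearby point $x$. Then
$$\xi d_i=\nabla_q\Phi\cdot(\delta q+\tau\,dv),$$
where $\tau\ge\tau_1$ is the time to the minimum. Here $\nabla_q\Phi$ is within $O(\|f\|)$ of a unit vector perpendicular to $v$. By (3), the modulus of the right-hand side is $\cos\varphi\,dr+\tau w\ell+O(\|f\|)\ell$. ∎

## 3. Fast trajectories in the two directions of time

Decreasing $c_0$, we may assume that $\xi_*=(\partial_r+\partial_\varphi)/(1+\kappa)$ belongs to $\mathcal C^u$. An *unstable curve* is a smooth piece of the $n$-th image, $n\ge0$, of an integral curve of $\xi_*$, whose earlier images lie in $\{w\ge3/4\}$. We parametrize it by $s$ so that $\ell(\dot x)=1$. Its length is bounded, since $d\varphi/ds\ge c_0$.

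The second derivatives $\ddot x$ of unstable curves are uniformly bounded. Indeed, let $s_k$ be the parameter on the $k$-th image. The tangent vector $\xi_n$ is the normalization of $A_{n-1}\cdots A_0\xi_*$. Variation of $A_{k-1}$ along the curve changes $\xi_k$ by $O(|ds_k|)$. By (4), the resulting change of $\xi_n$ is also $O(|ds_k|)$. Finally, $\sum_{k\le n}|ds_k|\le C|ds_n|$.

A density $\eta(s)\ge0$ on an unstable curve is extended by zero to $\mathbb R$. Its variation $\operatorname{Var}\eta$ includes the jumps at the ends. The mapping $T$ carries the measure $\eta\,ds$ to measures with densities $\eta_i$ on the smooth pieces of the image.

**Proposition 3.1.** *There are $\vartheta<1$ and $C$ such that, for every unstable curve in $\{w\ge3/4\}$,*
$$\sum_i\operatorname{Var}\eta_i\le\vartheta\operatorname{Var}\eta+C\int\eta\,ds .$$

**Proof.** Fix a small $\delta$. In each interval $[2k\delta/3,(2k+1)\delta/3]$, cut the curve at a continuity point where $\eta$ does not exceed its mean over that interval. This adds at most $6\delta^{-1}\int\eta$ to the variation. It remains to prove $\sum\operatorname{Var}\eta_i\le\vartheta\operatorname{Var}\eta$ for curves of length at most $\delta$.

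By Proposition 2.3 and compactness, $S_+$ divides such a curve into at most $N_0$ intervals $I_i$, with $N_0$ independent of $\delta$. On $I_i$ the new density is $\eta g$, where
$$g=|ds/ds'|=\cos\varphi'/\ell(A\dot x).$$
We have $g\le\Lambda^{-1}$, $g\asymp\cos\varphi'$ and $|dg/ds'|\le C$. The angle $\varphi'$ is strictly monotone on $I_i$, with $|d\varphi'|\asymp|ds'|$. Hence
$$|ds|\asymp|d\sin\varphi'|.\tag{5}$$
It follows that the image of $I_i$ has length at most $C\sqrt\delta$, and that the variation of $g$ on $I_i$ is at most $C\sqrt\delta$.

At each dividing point, the function $d_i$ of the first tangency changes sign. So $\cos\varphi'\to0$ on at least one side of that point. No interval can have two such ends, because its image is short and $\varphi'$ is strictly monotone. Thus all the intervals except at most one have such an end, and on them $g\le C\sqrt\delta$.

Restriction to an interval does not increase $\operatorname{Var}\eta$, and $\sup\eta\le\operatorname{Var}\eta$. Consequently
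$$\sum_i\operatorname{Var}\eta_i\le\sum_i\Big(\sup_{I_i}g+\operatorname{Var}_{I_i}g\Big)\operatorname{Var}\eta\le(\Lambda^{-1}+CN_0\sqrt\delta)\operatorname{Var}\eta .\qquad∎$$

Call an orbit segment $x_0,\dots,x_n$ *fast* if it avoids $S$ and has $w\ge9/10$ throughout. Let $\xi_k$ be the normalized image of $\xi_*(x_0)$ at $x_k$. Define $\zeta_k\in\mathcal C^s$ by the time-reversed construction, starting from $x_n$. For a smooth function $h$ put
$$\Sigma_n^+h=\sum_{k=0}^{n-1}dh(\xi_k),\qquad \Sigma_n^-h=\sum_{k=1}^{n}dh(\zeta_k).$$
We measure sets of segments by $\mathcal L$ at $x_0$, or equivalently at $x_n$. The next two propositions apply both to particles and to light rays.

**Proposition 3.2.** *There is a constant $K$ such that for every smooth $h$ with $|h|\le1$ there are $\beta>0$ and $C$ for which, for all $n$ and $R$,*
$$\mathcal L\{\text{fast segments}:\ \mathcal E(x_0)\le R,\ \Sigma_n^+h>Kn\}\le CR^2e^{-\beta n},\tag{6}$$
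$$\mathcal L\{\text{fast segments}:\ \mathcal E(x_n)\le R,\ \Sigma_n^-h>Kn\}\le CR^2e^{-\beta n}.\tag{7}$$
*If $\theta(x)$ denotes the direction of $v^+$, then for every arc $I$,*
$$\mathcal L\{\text{fast segments}:\ \mathcal E(x_0)\le R,\ \theta(x_n)\in I\}\le CR^2|I|.\tag{8}$$

**Proof.** On $\{w\ge9/10,\ \mathcal E\le R\}$, the measure $\mathcal L$ is dominated by a superposition of constant densities on integral curves of $\xi_*$. The total mass $a_0$ and the total variation $b_0$ of this family are at most $CR^2$.

Fix a smooth function $0\le\chi(w)\le1$, equal to $0$ for $w\le4/5$ and to $1$ for $w\ge9/10$. Repeat the following step: multiply the densities by $\chi\,e^{\beta\,dh(\dot x)}$, discard the parts with $w\le3/4$, and apply $T$. Let $a_k$ and $b_k$ be the total mass and variation after $k$ steps.

Along a curve, $dh(\dot x)=\frac d{ds}h(x(s))$. This function is bounded and Lipschitz, with constants depending on $h$. Integration by parts gives $\int\eta\,dh(\dot x)\,ds\le\operatorname{Var}\eta$. Together with Proposition 3.1, this shows that for $\beta$ small, depending on $h$,
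$$a_{k+1}\le(1+C_h\beta^2)a_k+\beta b_k,\qquad b_{k+1}\le\vartheta_1b_k+C_1a_k .$$
Here $\vartheta_1<1$ and $C_1$ do not depend on $h$. Put $K=2+C_1/(1-\vartheta_1)$ and take $\beta\le1/C_h$. Then the quantity $a_k+\beta b_k/(1-\vartheta_1)$ grows by a factor of at most $e^{(K-1)\beta}$ at each step.

The integral of $\exp(\beta\Sigma_n^+h)$ over the fast segments with $\mathcal E(x_0)\le R$ is at most $a_n$. So (6) follows from Markov's inequality. Time reversal gives (7), after increasing $K$ if necessary.

For $\beta=0$ the same recursion gives $b_n\le CR^2$. By (3), $d\theta/ds\ge1/2$ on unstable curves, so the part of such a curve where $\theta\in I$ has length at most $C|I|$. Since $\sup\eta\le\operatorname{Var}\eta$, we obtain (8). ∎

We call a $T$-invariant probability measure $\mu$ on $M_1$ *two-sided* if, for some $C$,
$$\mu\{\operatorname{dist}(x,S)<\delta\}\le C\delta\qquad(\delta>0),\tag{9}$$
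$$\Big|\int X^uh\,d\mu\Big|+\Big|\int X^sh\,d\mu\Big|\le C\sup|h|\qquad(h\in C^1(M_1)).\tag{10}$$

**Proposition 3.3.** *If there is no two-sided measure, then there are $w_*\in[9/10,1)$, $\beta>0$ and $C$ such that, for all $n$ and $R$,*
$$\mathcal L\{w(x_k)\ge w_*\ \text{for}\ 0\le k\le n,\ \ \mathcal E(x_0)\le R,\ \ \mathcal E(x_n)\le R\}\le CR^2e^{-\beta n}.\tag{11}$$

**Proof.** Choose smooth functions $h_1,h_2,\dots$ that form a $C^1$-dense subset of $\{h\in C^1:|h|\le1\}$. For $k\ge10$, consider the fast segments of length $n\ge k$ that lie in $\{w\ge1-1/k\}$ and satisfy
$$\Sigma_n^+h_i\le Kn,\qquad\Sigma_n^-h_i\le Kn\qquad(1\le i\le k).$$
If for some $k$ there is no such segment, then (11) follows from (6) and (7).

Otherwise choose one segment for each $k$. Let $\hat\mu$ be a weak limit point of the uniform distributions on their triples $(x_i,\xi_i,\zeta_i)$. Its projection $\mu$ to $M$ is carried by $M_1$. For all $h\in C^1$,
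$$\Big|\int dh(\xi)\,d\hat\mu\Big|\le K\sup|h|,\qquad\Big|\int dh(\zeta)\,d\hat\mu\Big|\le K\sup|h|.\tag{12}$$
Substitute $h=b\arctan(d_i/\delta)$ into the first inequality, where $d_i$ comes from Proposition 2.3 and $b\ge0$ is a bump function. The derivative $\xi d_i$ has a fixed sign and is bounded away from zero. Hence $\int_{|d_i|\le\delta}b\,d\mu\le C\delta$. The same argument applies to $S_0$, with the functions $\pi/2\mp\varphi$, and to $S_-$, with the second inequality. This proves (9).

In particular, $T$ is continuous $\mu$-almost everywhere. So $\mu$ is invariant, and almost every orbit avoids $S$. Every point $(x,\xi,\zeta)$ in the support of $\hat\mu$ is a limit of triples whose distance from both ends of their segments tends to infinity. If the orbit of $x$ avoids $S$, continuity places $\xi$ in all the images of $\mathcal C$ from the past. Thus $\xi=X^u(x)$, and likewise $\zeta=X^s(x)$. Now (12) gives (10), contrary to the hypothesis. ∎

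## 4. Invariant measure for light rays

**Theorem 4.1.** *Every two-sided measure has the form $\mu=e^{2u}m$, where $u$ is bounded and continuous on $M_1\setminus S_0$. Moreover,*
$$u\circ T-u=\log D\quad\text{off }S_0\cup S_+,\tag{13}$$
*and $u$ is Lipschitz along the integral curves of $Z_1$ and $Z_2$ with constant $C_0\|f\|$, where $C_0$ depends only on $\Pi$.*

Equation (13) says that $\mathcal Ee^{-u}$ is a first integral of the light rays.

**Proof.** First we note that
$$\int\frac{d\mu}{\cos\varphi}<\infty.\tag{14}$$
Indeed, suppose that $\cos\varphi(Tx)<\delta$, and move from $x$ along $\pm\xi_*$ so that $|\varphi'|$ increases. By (5), we reach $S_+\cup S_0$ within distance $C\delta^2$. Invariance and (9) then give $\mu\{\cos\varphi<\delta\}\le C\delta^2$, which implies (14).

*Step 1. Derivatives along $\mathcal H$.* We claim that
$$\Big|\int Z_ih\,d\mu\Big|\le C\sup|h|,\qquad i=1,2.\tag{15}$$
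Say that the line spanned by $Z_1+\sigma Z_2$ has slope $\sigma$. Let $\sigma^u\in[c,C]$ and $\sigma^s\in[-C,-c]$ be the slopes of $X^u$ and $X^s$. Write $\nabla=(Z_1,Z_2)$ and $J_k=\|DT^k|_{\mathcal H}\|$. By (2) and (4), $J_i\le CJ_k$ for $i\le k$.

In the basis $Z_1,Z_2$, the restriction of $A$ to $\mathcal H$ is a matrix $B=(b_{ik})$ with entries in $[c,C]$, smooth in $(x,x',\tau)$. It pulls a slope $\sigma\le0$ back to the negative slope
$$G_B(\sigma)=-\frac{b_{21}-b_{11}\sigma}{b_{22}-b_{12}\sigma}.$$
A product $\mathbf B$ of $k$ consecutive matrices has mutually comparable entries. Thus, for $\sigma\le0$,
$$|G_{\mathbf B}'(\sigma)|\le C\frac{|\det\mathbf B|}{\|\mathbf B\|^2}=\frac C{\|\mathbf B\|\,\|\mathbf B^{-1}\|}\le\frac{C\Lambda^{-k}}{J_k}.$$
The last inequality holds because $\mathbf B$ is a multiple of $DT^k|_{\mathcal H}$, whose inverse expands stable vectors.

Let $\sigma_n(x)$ be the pullback to $x$ of the slope $0$ at $T^nx$. Then $\sigma_n\to\sigma^s$, and
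$$|\sigma_{k+1}-\sigma_k|\le C\Lambda^{-k}/J_k.\tag{16}$$
Since $|\nabla(B\circ T^k)|\le CJ_k/\cos\varphi(T^{k+1}x)$, the chain rule gives
$$|\nabla\sigma_n(x)|\le Q(x):=C\sum_{k\ge0}\frac{\Lambda^{-k}}{\cos\varphi(T^{k+1}x)}.$$
By (14), $Q\in L^1(\mu)$.

Let $0\le\chi_0\le1$ be smooth, equal to $0$ within distance $\delta$ of $S$ and to $1$ beyond distance $3\delta$, with $|\nabla\chi_0|\le C/\delta$. By (9), $\int|\nabla\chi_0|\,d\mu\le C$. Put $\chi_k=\prod_{i=0}^k\chi_0\circ T^i$ and
$$\tilde\sigma=\sum_{k=0}^{n-1}\chi_k\,(\sigma_{k+1}-\sigma_k).$$
This function is smooth on $M_1$. At each point it is a convex combination of $\sigma_0=0,\sigma_1,\dots,\sigma_n$. By (16),
$$|\nabla\tilde\sigma|\le Q+C\sum_{k\ge0}\Lambda^{-k}\sum_{i\le k}|\nabla\chi_0|\circ T^i .$$
So $\int|\nabla\tilde\sigma|\,d\mu$ is bounded independently of $n$ and $\delta$. Also $\tilde\sigma\to\sigma^s$ in $L^1(\mu)$ as $\delta\to0$ and then $n\to\infty$. Time reversal gives similar approximations of $\sigma^u$.

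Write $Z_i=a^uX^u+a^sX^s$. The coefficients are smooth functions of $(x,\sigma^u,\sigma^s)$, which we extend smoothly to all values of the slopes. Hence $a^u$ is an $L^1(\mu)$-limit of uniformly bounded smooth functions $\tilde a$ with $\int|\nabla\tilde a|\,d\mu\le C$. By (10),
$$\Big|\int\tilde a\,X^uh\,d\mu\Big|\le\Big|\int X^u(\tilde ah)\,d\mu\Big|+\int|h\,X^u\tilde a|\,d\mu\le C\sup|h|.$$
The same holds for $a^s$, and (15) follows.

*Step 2. Absolute continuity.* Off $S_0$ we have $\partial y/\partial\varphi>0$, so $(r,y,t)$ are local coordinates. In them $\mathcal H$ is spanned by
$$Y_1=\partial_r+y\,\partial_t,\qquad Y_2=\partial_y .$$
Let $\mu'$ be $\mu$ multiplied by a bump function supported in such a chart. Then (15) holds for $Y_i$ and $\mu'$. So the time-$a$ flow $g_i^a$ of $Y_i$ changes $\mu'$ by at most $C|a|$ in total variation. Now
$$g_2^c\,g_1^b\,g_2^a(r,y,t)=(r+b,\ y+a+c,\ t+b(y+a)),$$
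and the Jacobian of this expression with respect to $(a,b,c)$ equals $b$. The average of the images of $\mu'$ over $|a|,|b|,|c|\le\delta$ is therefore absolutely continuous. It converges to $\mu'$ in total variation as $\delta\to0$. Thus $\mu=\rho m$, and Proposition 2.1 gives
$$\rho\circ T=D^2\rho\quad\text{almost everywhere}.\tag{17}$$

*Step 3. An equation for the density.* Put $\omega_0=2\,d\log D$. By (1), $|\omega_0(\xi)|\le C\|f\|(|\xi|+|DT\xi|)$. As in Livšic theory, define a measurable linear form $\omega$ on $\mathcal H$ by
$$\omega(X^s)=-\sum_{k\ge0}\omega_0(DT^kX^s),\qquad\omega(X^u)=\sum_{k\ge1}\omega_0(DT^{-k}X^u).$$
Then $T^*\omega-\omega=\omega_0$ on $\mathcal H$. Moreover, $|\omega|\le C\|f\|$, where $C$ depends only on $\Pi$.

For smooth fields $Y$ tangent to $\mathcal H$ and compactly supported off $S_0$, put
$$\Xi(Y)=-\int\big(\operatorname{div}_mY+\omega(Y)\big)\,d\mu.\tag{18}$$
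By (14) and (15), $\Xi$ is a finite measure on $M_1\setminus S_0$ with values in $\mathcal H^*$. Write $\Xi=\hat\Xi\,|\Xi|$, where $\hat\Xi$ is a unit covector. We shall prove that $\Xi=0$.

If $Y$ is also supported off $S_+$, then $(\operatorname{div}_mT_*Y)\circ T=\operatorname{div}_mY-\omega_0(Y)$. Hence $\Xi(T_*Y)=\Xi(Y)$. This means that, off $S_+$ and up to $|\Xi|$-null sets, $DT$ carries $\ker\hat\Xi(x)$ to $\ker\hat\Xi(Tx)$, and
$$|\Xi|(TO)=\int_O|\hat\Xi\circ(DT)^{-1}|\,d|\Xi|\tag{19}$$
for Borel sets $O$ disjoint from $S_0\cup S_+$.

Next let $d$ be one of the functions of Proposition 2.3, and put $Y=(Z_2d)Z_1-(Z_1d)Z_2$. Then $Yd=0$. The slope of $Y$ is finite and strictly negative, since $Z_1d$ and $Z_2d$ are nonzero and have the same sign. Apply (18) to $h\,b(d/\delta)\,Y$, where $h$ is a test function and $b$ is a bump function with $b(0)=1$. The right-hand side tends to zero with $\delta$, because $\mu\{d=0\}=0$. Therefore $\hat\Xi(Y)=0$ at $|\Xi|$-almost every point of $\{d=0\}$.

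Let $O^+$ be the set where $dr\,d\varphi\ge0$ on $\ker\hat\Xi$. We have just shown that $|\Xi|(O^+\cap S_+)=0$. By (2), $TO^+\subset O^+$ up to a null set, so (19) can be iterated on $O^+$. The vector $(DT^n)^{-1}Z_1$ has length at least $c\Lambda^n$ and slope in $[-C,-c]$. It is thus uniformly transversal to $\ker\hat\Xi$ on $O^+$, and
$$|\Xi|(T^nO^+)\ge c\Lambda^n|\Xi|(O^+).$$
Since $|\Xi|$ is finite, $|\Xi|(O^+)=0$. Time reversal gives the same for the set where $dr\,d\varphi\le0$ on $\ker\hat\Xi$. Hence $\Xi=0$. In the sense of distributions this says that
$$Z_i\rho=\omega(Z_i)\,\rho\quad\text{on }M_1\setminus S_0.\tag{20}$$

*Step 4. Continuity and positivity.* In a chart of Step 2, equation (20) gives $|Y_i\rho|\le C\|f\|\rho$. The transformations
$$(r,y,t)\mapsto(r+a,\ y+b,\ t+c+br)$$
preserve $Y_1$ and $Y_2$. Averaging $\rho$ over them with a smooth kernel gives smooth approximations that satisfy the same inequality. Since $[Y_2,Y_1]=\partial_t$, nearby points $x,\tilde x$ are joined by arcs of $Y_1$ and $Y_2$ of total length at most $C|x-\tilde x|^{1/2}$. Gronwall's inequality, applied to the approximations, shows that $\rho$ has a continuous version such that, locally,
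$$\rho(x)\le\exp\big(C\|f\|\,|x-\tilde x|^{1/2}\big)\,\rho(\tilde x).\tag{21}$$

The components of $M_1\setminus S_0$ correspond to the scatterers. By (21), on each component $\rho$ is either everywhere positive or identically zero. Any two scatterers are joined by a chain of flights with transversal ends: take a generic light-like line through both, and keep its parts outside the scatterers. So (17) shows that $\rho>0$ on all components.

Put $u=\frac12\log\rho$. Then (17) gives (13). Equation (20) gives the Lipschitz bound along almost every integral curve, and by continuity along all of them. Finally, $u$ is bounded on the compact set $\{\varphi=0\}$, and the bound along $Z_2$ makes it bounded everywhere. ∎

## 5. Absence of the invariant measure for small vibrations

We shall linearize (13) at the table at rest. This leads to the following uniqueness problem, where $X=e(\theta)\cdot\nabla_q$.

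**Proposition 5.1.** *Let $\Omega\ne0$ be real, and let $U(q,\theta)$ be a complex Lipschitz function on $\overline\Pi\times S^1$ with $(X+i\Omega)U=0$. Suppose that on $\Gamma$*
$$U(\gamma,\alpha+\varphi)-U(\gamma,\alpha+\pi-\varphi)=a(r)\cos\varphi\tag{22}$$
*for some function $a$. Then $U=0$ and $a=0$.*

**Proof.** In this proof, norms and scalar products are those of $L^2$.

*Step 1. Estimates for the Fourier coefficients.* Write $U=\sum U_k(q)e^{ik\theta}$ and $\partial=\frac12(\partial_{q_1}-i\partial_{q_2})$. The equation becomes
$$\partial U_{k-1}+\bar\partial U_{k+1}+i\Omega U_k=0.\tag{23}$$
On $\Gamma$ put $b_k=U_ke^{ik\alpha}$. By (22), $b_{-k}=(-1)^kb_k$ for $k\ge2$. Define
$$A_k=\|\partial U_k\|^2+\|\bar\partial U_{-k}\|^2,\qquad B_k=\|\bar\partial U_k\|^2+\|\partial U_{-k}\|^2,\qquad N_k=\|U_k\|^2+\|U_{-k}\|^2,$$
$$R_k=\operatorname{Re}\langle\partial U_{k-1},i\Omega U_k\rangle+\operatorname{Re}\langle\bar\partial U_{1-k},i\Omega U_{-k}\rangle .$$

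The function $|\partial U_k|^2-|\bar\partial U_k|^2$ is the Jacobian of $U_k$. Stokes' formula, which is valid for Lipschitz functions, gives for every integer $k$
$$\|\partial U_k\|^2-\|\bar\partial U_k\|^2=-\frac12\int_\Gamma\operatorname{Im}(\bar b_k\,\partial_rb_k)\,dr+\frac k2\int_\Gamma\kappa|b_k|^2dr .$$
Subtracting the identity for $-k$, we get
$$A_k-B_k=k\int_\Gamma\kappa|b_k|^2dr\ge0,\qquad k\ge2.\tag{24}$$

By (23),
$$\|\bar\partial U_{k+1}\|^2-\|\partial U_{k-1}\|^2=\operatorname{Re}\langle\partial U_{k-1}-\bar\partial U_{k+1},\,i\Omega U_k\rangle .$$
Integration by parts gives
$$\langle\bar\partial U_{k+1},i\Omega U_k\rangle=\langle i\Omega U_{k+1},\partial U_k\rangle+\frac{i\Omega}2\int_\Gamma b_{k+1}\bar b_k\,dr .$$
Add the corresponding identities with negative indices. For $k\ge2$ the boundary terms cancel, because $b_{-k-1}\bar b_{-k}=-b_{k+1}\bar b_k$. We obtain
$$B_{k+1}-A_{k-1}=R_k-R_{k+1}.$$

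The sequence $A_{k-1}+A_k+R_k$, $k\ge2$, therefore has increments $A_{k+1}-B_{k+1}\ge0$. It tends to zero, since $U$ and $\nabla_qU$ lie in $L^2$. So it is nonpositive. As $|R_k|\le A_{k-1}+\Omega^2N_k/4$, we conclude that $A_k\le\Omega^2N_k/4$. With (24), this yields for $k\ge2$
$$\|\nabla_qU_k\|^2+\|\nabla_qU_{-k}\|^2\le\Omega^2N_k,\qquad\int_\Gamma\big(|U_k|^2+|U_{-k}|^2\big)\,dr\le\frac{CN_k}k.\tag{25}$$

*Step 2. Analyticity.* Integration along free segments, whose lengths are bounded, gives for every Lipschitz function $W$
$$\|W\|^2\le C\Big(\|(X+i\Omega)W\|^2+\int_{\Gamma\times S^1}|W|^2\Big).$$
Take $W=\sum c_kU_ke^{ik\theta}$, where $c_k=e^{\delta\min(|k|,n)}$ and $0<\delta<1$. By (23), the $k$-th coefficient of $(X+i\Omega)W$ is
$$(c_{k-1}-c_k)\,\partial U_{k-1}+(c_{k+1}-c_k)\,\bar\partial U_{k+1}.$$
Hence $\|(X+i\Omega)W\|\le C\delta\|\nabla_qW\|$. Using (25) for $k\ge k_0$, we find
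$$\|W\|^2\le C(\delta^2+k_0^{-1})\|W\|^2+C(k_0,U),$$
with constants independent of $n$. Choose $\delta$ small and $k_0$ large, and let $n\to\infty$. It follows that $\|U_k\|\le Ce^{-\delta|k|}$.

The functions $U_k$ are uniformly Lipschitz, so $\sup|U_k|\le C\|U_k\|^{1/2}$. Thus $U(q,\cdot)$ extends holomorphically to a fixed complex strip, with a bound uniform in $q$.

Lift the table to the plane and put $G=e^{i\Omega\,q\cdot e(\theta)}U$. Then $XG=0$. In a small disc inside the table, $G$ is therefore a function of the oriented line. Near a given line, use as coordinates the points of intersection with two short parallel transversal segments in the disc. When either coordinate is fixed, $G$ extends holomorphically in the other to a fixed neighbourhood, with a uniform bound.

By Bernstein's classical argument, $G$ is jointly real analytic. Indeed, its double Chebyshev coefficients $G_{kl}$ are both $O(e^{-ck})$ and $O(e^{-cl})$, hence $O(e^{-c(k+l)/2})$.

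*Step 3. Continuation through the scatterers.* Fix $\theta$. Enclose a scatterer in a slightly larger convex domain that meets no other scatterer. On each line of direction $e(\theta)$ crossing this domain, consider the values of $G$ at the entry and exit points. Both are analytic functions of $q\cdot e(\theta)^\perp$. They agree for the lines that miss the scatterer, so they agree for all lines crossing the domain.

Thus $G$ takes a single value on the whole intersection of a line with the lifted table. Consequently $U(\cdot,\theta)$ has a unique extension along lines to the plane, solving $(X+i\Omega)U=0$. This extension is bounded, and it is periodic by uniqueness. Its Fourier coefficient of index $k\in\mathbb Z^2$ vanishes unless $2\pi k\cdot e(\theta)=-\Omega$. Since $\Omega\ne0$, we get $U(\cdot,\theta)=0$ for all but countably many $\theta$. By continuity $U=0$, and then $a=0$. ∎

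**Theorem 5.2.** *Let $F(r,t)$ be smooth and periodic in $t$, with $\partial_tF\not\equiv0$. For all sufficiently small $\varepsilon\ne0$, the billiard with $f=\varepsilon F$ has no two-sided measure.*

**Proof.** Suppose that two-sided measures exist along a sequence $\varepsilon\to0$, $\varepsilon\neq0$. Let $u_\varepsilon$ be the functions of Theorem 4.1, with constants subtracted so that they vanish at a fixed point.

The coordinates $(r,y,t)$ converge smoothly as $\varepsilon\to0$. So (21) shows that the functions $u_\varepsilon/\varepsilon$ are equicontinuous on compact subsets of $M_1\setminus S_0$. Together with the bound along $Z_2$, this bounds their oscillation on each component. The components are linked by transversal flights of the table at rest, and these flights persist for small $\varepsilon$. Since $\log D=O(\varepsilon)$, equation (13) shows that the functions $u_\varepsilon/\varepsilon$ are uniformly bounded.

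A subsequence converges locally uniformly to a bounded function $u$, which is Lipschitz along $\partial_r+\sin\varphi\,\partial_t$ and $\partial_\varphi$. By (1),
$$\log D^\pm=\pm\varepsilon\,\partial_tF\cos\varphi+O(\varepsilon^2).$$
Put $u^\pm=u\pm\partial_tF\cos\varphi$. In the limit, (13) becomes
$$u^-(r',\varphi',t+\tau)=u^+(r,\varphi,t)\tag{26}$$
for every flight with transversal ends in the table at rest.

Choose a nonzero $\Omega\in(2\pi/t_*)\mathbb Z$ such that $a(r)=2\int_0^{t_*}\partial_tF\,e^{-i\Omega t}dt$ is not identically zero. Put $\hat u^\pm=\int_0^{t_*}u^\pm e^{-i\Omega t}dt$. These functions are Lipschitz in $(r,\varphi)$, because the transform replaces $\partial_t$ by $i\Omega$. Define
$$U(\gamma,\alpha+\varphi)=\hat u^+(r,\varphi),\qquad U(\gamma,\alpha+\pi-\varphi)=\hat u^-(r,\varphi).$$
The two definitions agree at $\varphi=\pm\pi/2$. So $U$ is Lipschitz on $\Gamma\times S^1$ and satisfies (22).

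By (26), the function $G=e^{i\Omega\,q\cdot e(\theta)}U$ has equal values at the ends of a lifted flight with transversal ends. Any other flight is a limit of these: move its tangential ends slightly into the scatterers. The equality therefore holds for every segment in the closed table with ends on $\Gamma$.

Extend $G$ as a constant along such segments. This extends $U$ to a solution of $(X+i\Omega)U=0$ on $\overline\Pi\times S^1$. The extension is continuous, since a limit of such segments is again such a segment.

Near a flight with transversal ends, $G$ is a locally Lipschitz function of the line. Its derivatives under rotation of the line about either end are bounded, because $U$ is Lipschitz on $\Gamma\times S^1$. The ends are at a distance bounded below, so these two rotations span the tangent plane of the space of lines with uniform bounds. Hence the gradient of $U$ is uniformly bounded off finitely many smooth hypersurfaces, formed by the tangent lines. Being continuous, $U$ is Lipschitz. Proposition 5.1 now gives $a=0$, a contradiction. ∎

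## 6. Energy and Gibbs entropy for relativistic Sinai billiards

**Theorem 6.1.** *Let $\Pi$ be a planar Sinai table with finite horizon, as in Section 2. Let $F(r,t)$ be smooth and periodic in $t$, with $\partial_tF\not\equiv0$. There is $\varepsilon_0>0$ such that the following holds for the displacement $f=\varepsilon F$ whenever $0<|\varepsilon|<\varepsilon_0$. There are $\lambda>0$ and a set $\mathcal B$ of initial states, of finite volume $dq\,dp$, such that every particle starting outside $\mathcal B$ at $t=0$ satisfies*
$$\liminf_{t\to\pm\infty}\frac{\log E(t)}{|t|}\ge\lambda .$$

**Proof.** By Theorem 5.2 and Proposition 3.3, estimate (11) holds. The set $M_*=\{w<w_*\}$ has finite measure. Let $E_*$ be the supremum of $\mathcal E$ on it, and let $M_b$ be the set of collisions whose forward orbit visits $M_*$ infinitely often.

The first return map of $M_*\cap M_b$ is injective and preserves a finite measure, so it is onto up to a null set. Hence almost every point of $M_b\setminus M_*$ lies on a finite excursion $x_0,\dots,x_n$ outside $M_*$, preceded and followed by points of $M_*$. At both ends of such an excursion $\mathcal E\le2E_*$. By (11),
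$$\mathcal L(M_b)\le\mathcal L(M_*)+CE_*^2\sum_{n\ge0}(n+1)e^{-\beta n}<\infty .$$

Every orbit outside $M_b$ eventually stays in $\{w\ge w_*\}$, so consider the points $x$ whose whole forward orbit lies there. Apply (11) with $R=e^{\beta n/3}$. The bounds $Ce^{-\beta n/3}$ are summable. By the Borel–Cantelli lemma, almost every such $x$ satisfies $\mathcal E(T^nx)>e^{\beta n/3}$ for all large $n$. Flights last at most $\tau_2$, so this gives the required estimate as $t\to+\infty$, with $\lambda=\beta/(3\tau_2)$.

It remains to pass from collisions to initial states. The map that sends a state at $t=0$ to its first collision is injective and carries $dq\,dp$ to $\mathcal L$, if time is not reduced modulo $t_*$. After the reduction, its multiplicity on states of large energy is at most $1+\tau_2/t_*$. The other states have finite volume. So the preimage of $M_b$ has finite volume.

Let $\mathcal B$ be the union of this preimage, its time-reversed analogue, and the null sets discarded above. ∎

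Let the gas have initial probability density $\psi(q,p)$, and let $P_t$ be its distribution at time $t$. By Proposition 2.1, the fine-grained entropy $-\int\psi_t\log\psi_t\,dq\,dp$ of the density $\psi_t$ of $P_t$ is constant. Following Gibbs, divide $\mathbb T^2\times\mathbb R^2$ into a grid of equal cubes $\Delta$, of any fixed size, and define the coarse-grained entropy
$$H(t)=-\sum_\Delta P_t(\Delta)\log\frac{P_t(\Delta)}{\operatorname{vol}\Delta}.$$

**Theorem 6.2.** *Under the conditions of Theorem 6.1, let $\psi$ be bounded and compactly supported. Then*
$$\liminf_{t\to\pm\infty}\frac{H(t)}{|t|}\ge\lambda\big(1-P_0(\mathcal B)\big).$$

**Proof.** By time reversal it suffices to consider $t\to+\infty$. Fix $0<\lambda'<\lambda$, and call a cube *high* if it meets $\{E\ge e^{\lambda't}\}$. By Theorem 6.1, the high cubes have total probability at least $1-P_0(\mathcal B)-o(1)$.

The directions of the momenta in a high cube $\Delta$ lie in an arc $I$ of length at most $Ce^{-\lambda't}$. Take a trajectory that is in $\Delta$ at a large time $t$. Among its collisions in $[0,t]$, let $x_0,\dots,x_n$ be the maximal fast segment ending at the last collision. Then $n\le t/\tau_1$ and $\theta(x_n)\in I$. The collision $x_0$ is either the first one or follows a collision with $w<9/10$. So $\mathcal E(x_0)\le R$, where $R$ depends only on the support of $\psi$.

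The collision $x_0$, together with its actual time in $[0,t]$, determines the trajectory, and this correspondence preserves measure. Summing (8) over $n$ and over the periods that meet $[0,t]$, we get
$$P_t(\Delta)\le\sup\psi\cdot(1+t/t_*)(1+t/\tau_1)\,CR^2|I|\le C't^2e^{-\lambda't}.$$
All the terms $-P_t(\Delta)\log P_t(\Delta)$ are nonnegative. Keeping only the high cubes gives
$$H(t)\ge\big(1-P_0(\mathcal B)-o(1)\big)\big(\lambda't-O(\log t)\big)+\log\operatorname{vol}\Delta .$$
Divide by $t$, let $t\to\infty$, and then let $\lambda'\to\lambda$. ∎

For displacements that are not small multiples of a fixed profile, we have the following alternative.

**Theorem 6.3.** *Let $\Pi$ be a Sinai table, and let $f$ be smooth and periodic in time, with $\|f\|_{C^2}\le\varepsilon_*(\Pi)$. Exactly one of the following holds.*

*(1) There is a bounded continuous function $u$ on $M_1\setminus S_0$ such that $e^{2u}m$ is invariant. Then $\mathcal Ee^{-u}$ is a first integral, and $E(t)/E(0)$ lies between two fixed positive constants for all light rays without tangential collisions.*

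*(2) The energy of almost every light ray grows exponentially as $t\to\pm\infty$, and particles satisfy the conclusions of Theorems 6.1 and 6.2.*

**Proof.** If a two-sided measure exists, then (1) holds by Theorem 4.1. Otherwise (11) holds, and this is the only use that the last two proofs made of the form $f=\varepsilon F$. For light rays the restriction $w\ge w_*$ is vacuous, so the Borel–Cantelli argument applies to almost all of them. This gives (2). The statements about light rays in (1) and (2) are incompatible. ∎

**Remarks.** 1. We have $P_0(\mathcal B)\le\sup\psi\cdot\operatorname{vol}\mathcal B$. So the entropy grows at least linearly for every compactly supported density with sufficiently small supremum, for instance for the uniform distribution on $\{E\le R\}$ with $R$ large. We do not claim that $\mathcal B$ is a null set.

2. Unlike the integral condition of [1], our hypotheses are invariant under time reversal. This is consistent with Loschmidt's objection. Almost every trajectory outside $\mathcal B$ comes from infinite energy and returns to infinite energy, and so does the reversed trajectory. Energy and entropy eventually grow in either direction from the moment at which the gas was prepared.
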